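# Degenerate Limit Points of the Byrd–Gilbert–Nocedal Interior Point Method: a Critical Radius, a Failure on Linear Programs, and a Safeguard

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theory of the trust region interior point method of Byrd, Gilbert and Nocedal allows the iterates to approach a feasible point where the active constraint gradients are dependent. We ask whether the method can be trapped at such a point when the Mangasarian–Fromovitz condition holds there. We study the primal method with a Euclidean trust region, under the original smoothness and boundedness assumptions. A convergent run with exact horizontal steps is not trapped if its radii stay below an explicit critical value. This value is asymptotically sharp, constant included, when the barrier parameter is small relative to the objective gradient. Hence no fixed radius is safe on all smooth problems. With large radii and customary parameter values, the method can converge from an open set of starting points to the worst vertex of a strictly feasible linear program in three variables. Finally, one additional rejection test makes the original convergence theorem valid with linear independence replaced by the Mangasarian–Fromovitz condition.

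**Key-words:** Constraint qualification, degeneracy, global convergence, interior point method, penalty parameter, trust region method.

## 1 Introduction

Line search interior point methods can stall at points that are neither feasible nor stationary for the infeasibility [14]. The trust region method of Byrd, Gilbert and Nocedal [2], on which the implementation [3] is based, is protected against this failure. It addresses the problem

$$\min f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1.1}$$

with $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$, through the barrier problems

$$\min\ f(x)-\mu\sum_{i=1}^m\ln s^{(i)}\quad\text{subject to}\quad g(x)+s=0. \tag{1.2}$$

For fixed $\mu>0$, the main theorem of [2] allows three outcomes. The iterates approach stationarity of the infeasibility, or they approach a feasible point where the linear independence constraint qualification (LICQ) fails, or they approach stationarity of (1.2).

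The second outcome is defended in [2] on the grounds that a solution need not have multipliers. But LICQ also fails at harmless points, such as a degenerate vertex of a polytope with interior. There the Mangasarian–Fromovitz constraint qualification (MFCQ) holds, and the barrier term ought to repel the iterates. In this paper we ask whether the second outcome can occur under MFCQ. We give three answers, all for the primal method with a Euclidean trust region in the scaled variables.

First, there is a critical radius. Let $\xi$ be the fraction of the radius given to the vertical step, and define

$$\Delta_*=\frac{2\sqrt{1-\xi^2}\;\mu}{\xi\|\nabla f(x_*)\|+\mu\sqrt m}. \tag{1.3}$$

A run with exact horizontal steps and $\limsup\Delta_k<\Delta_*$ cannot converge to a boundary point $x_*$ that satisfies MFCQ. When $\mu/\|\nabla f\|$ is small, a radius of $(1+o(1))\Delta_*$ already permits convergence to such a point, on a smooth problem with two variables and three constraints (§3).

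Second, with large radii and customary parameter values the failure occurs on a linear program, from an open set of starting points. It occurs with exact steps at a constant radius. It also occurs with dogleg vertical steps under any rule for enlarging the radius (§4).

Third, it suffices to demand a short vertical step whenever the penalty parameter is increased. With this change the theorem of [2] holds with MFCQ in place of LICQ, for all the inexact steps allowed there (§5).

### 1.1 Earlier work

The failures of line search methods analyzed in [14, 4] involve steplengths that tend to zero. Leyffer [10] gives a counterexample for a penalty interior point method for complementarity constraints. Haeser, Hinder and Ye [8] study the divergence of multipliers on problems that lack a strict interior. In our examples the problem is strictly feasible, the limit is feasible, and every trial step is accepted.

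Guarantees that do not need LICQ are known for differently designed interior methods, such as those of Chen and Goldfarb [6] and Hinder and Ye [9]. Curtis, Nocedal and Wächter [7] handle rank deficiency by limiting the normal step at every iteration. We know of no earlier result that decides the question for the method of [2], or that gives a threshold like (1.3).

Several of our tools come from affine scaling for linear programming. That method converges for step fractions up to $2/3$ [13], while Mascarenhas [11] showed that it can fail for the fraction $0.999$; see also [5]. From his example we take the idea of a symmetric orbit of period two that collapses to a vertex. The rescaling that turns such an iteration into Newton's method for a logarithmic barrier appears in [12]. The function $V_k$ of §3 is essentially one of the Legendre coordinates of Bayer and Lagarias [1].

**Notation.** The norm is Euclidean, $e$ is a vector of ones, and $S=\operatorname{diag}(s)$. The columns of $A(x)$ are the constraint gradients. Auxiliary symbols, including the positive constants $\gamma,\gamma_1,\gamma_2,\dots$, are local to each section.

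## 2 Algorithm for the Barrier Problem

We work with scaled steps: $d=(d_x,d_s)$ leads from $(x,s)$ to $(x+d_x,\,s+Sd_s)$. At an iterate $(x_k,s_k)$ we put

$$c_k=g_k+s_k,\qquad J_k=(A_k^\top\ \ S_k),$$

$$q_k(d)=\nabla f_k^\top d_x+\tfrac12 d_x^\top B_kd_x-\mu e^\top d_s+\tfrac\mu2\|d_s\|^2,$$

where $B_k$ is the Hessian of the Lagrangian in $x$ or a symmetric approximation to it. The merit function is

$$\phi(x,s;\nu)=f(x)-\mu\sum_i\ln s^{(i)}+\nu\|g(x)+s\|.$$

**Algorithm I.** Choose $x_0$, $s_0>0$, $\nu_{-1}>0$, $0<\Delta_0\le R$, and $\xi,\eta,\rho,\tau\in(0,1)$.

1. Compute a *vertical step* $v$ in the range of $J_k^\top$ that approximately minimizes $\|c_k+J_kv\|$ subject to $\|v\|\le\xi\Delta_k$. Put $\mathrm{vpred}=\|c_k\|-\|c_k+J_kv\|$.
2. Compute a *horizontal step* $h$ that approximately minimizes $q_k(v+h)$ subject to $J_kh=0$ and $\|v+h\|\le\Delta_k$. Put $d=v+h$.
3. If $(1-\rho)\nu_{k-1}\mathrm{vpred}\ge q_k(d)$, put $\nu_k=\nu_{k-1}$. Otherwise put $\nu_k=\max\{1.5\,\nu_{k-1},\ q_k(d)/((1-\rho)\mathrm{vpred})\}$. Put $\mathrm{pred}=\nu_k\mathrm{vpred}-q_k(d)$.
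4. Reject $d$ unless $d_s\ge-\tau e$ and the reduction $\mathrm{ared}$ of $\phi(\cdot,\cdot\,;\nu_k)$ is at least $\eta\,\mathrm{pred}$. On rejection, reduce $\Delta_k$ by a constant factor and return to 1.
5. Put $x_{k+1}=x_k+d_x$ and $s_{k+1}=\max(s_k+S_kd_s,\,-g_{k+1})$. Choose $\Delta_{k+1}\in[\Delta_k,R]$, increase $k$, and return to 1.

The approximate solutions must satisfy the Cauchy decrease conditions of [2, §2]. We call a step *exact* if it solves its subproblem globally. The bound $R$ is arbitrary. This is Algorithm I of [2] with $\beta=1$, $\|\cdot\|_T=\|\cdot\|/R$, and radii $\Delta_k/R\le1$ in the notation used there. Unless we speak of trial steps, the index $k$ refers to the accepted step and its radius.

**Assumptions 2.1.** On an open convex set $X$ containing the iterates, $f$ and $g$ are differentiable and $\nabla f$, $g$, $A$ are Lipschitz continuous. The values $f_k$ are bounded below, and $\nabla f_k$, $g_k$, $A_k$, $B_k$ are bounded.

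**Definitions 2.2.** A run is *asymptotically feasible* if $g_k^+=\max(g_k,0)\to0$. A pair $(\bar g,\bar A)$ satisfies *LICQ* if the columns $\bar A^{(i)}$ with $\bar g^{(i)}=0$ are linearly independent. It satisfies *MFCQ* if some vector $p$ has $p^\top\bar A^{(i)}<0$ for all these columns.

**Theorem 2.3** ([2, Theorem 4.3]). *Under Assumptions 2.1, $\{s_k\}$ is bounded, $J_k^\top c_k\to0$, and one of the following holds.*

*(i) The run is not asymptotically feasible, $A_kg_k^+\to0$, and $\nu_k\to\infty$.*

*(ii) The run is asymptotically feasible, a limit point of $\{(g_k,A_k)\}$ fails LICQ, and $\nu_k\to\infty$.*

*(iii) The run is asymptotically feasible and all limit points satisfy LICQ. Then $s_k$ is bounded away from zero, $\nu_k$ is eventually constant, $g_k$ is eventually negative, and $\nabla f_k+\mu A_kS_k^{-1}e\to0$.*

We record some consequences of these rules. The slack reset in Step 5 does not increase $\phi$, and it gives $c_k\ge0$ for $k\ge1$. Thus $(c_k^{(i)})^2\le c_k^{(i)}(g_k^++s_k)^{(i)}$, so that $c_k\to0$ on every asymptotically feasible run. The steps $v$ and $h$ are orthogonal. The Cauchy conditions give, by [2, Lemma 2.2 and (2.35)],

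$$\|c_k\|\,\mathrm{vpred}\ge\gamma_1\|J_k^\top c_k\|\min\{\Delta_k,\|J_k^\top c_k\|\},\qquad q_k(d)\le q_k(v)\le\gamma_2\|v\|. \tag{2.1}$$

## 3 The Critical Radius

The main result of this section is the following.

**Theorem 3.1.** *(a) Suppose that Assumptions 2.1 hold, that the horizontal steps are exact, and that $x_k\to x_*\in X$, where $x_*$ is feasible and satisfies MFCQ. If $\limsup\Delta_k<\Delta_*$, then $g(x_*)<0$ and outcome (iii) occurs.*

*(b) Fix $\xi,\eta,\rho,\tau,\mu$ and $\nu_{-1}$. For every sufficiently small $\Delta>0$ there is a problem with $n=2$, $m=3$, linear $f$, and $C^\infty$ constraints satisfying MFCQ everywhere, that has the following property. From a suitable starting point, Algorithm I with exact steps, exact Hessians and constant radius $\Delta$ accepts every trial step and converges to a feasible boundary point $x_*$ that is not a KKT point. Assumptions 2.1 hold, and $\Delta/\Delta_*\to1$ as $\Delta\to0$.*

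Both parts use the optimality conditions of the horizontal problem. Omitting the index $k$, define

$$b=\big(d_x-(\nabla f+Bd_x)/\mu,\ e\big).$$

**Lemma 3.2.** *If $h$ is exact, there is $\alpha\in(0,1]$, equal to $1$ unless $\|d\|=\Delta$, such that*

$$u^\top d=\alpha\,u^\top b\qquad\text{whenever } Ju=0. \tag{3.1}$$

*Conversely, if $B=0$, $Jh=0$, $\|d\|=\Delta$, and (3.1) holds with $\alpha\in(0,1)$, then $h$ is the unique exact step.*

**Proof.** Let $\lambda\ge0$ be the multiplier of the trust region constraint. The optimality condition is $u^\top(\nabla q(d)+\lambda d)=0$ for $Ju=0$. Since $\nabla q(d)=\mu(d-b)$, this is (3.1) with $\alpha=\mu/(\mu+\lambda)$. If $B=0$ and $\lambda>0$, the Lagrangian is strictly convex, which gives the converse. □

### 3.1 Convergence below the critical radius

We follow a weighted sum of reciprocal slacks. Near the boundary, the range condition in Step 1 prevents the vertical step from changing this sum to first order. The horizontal step reduces it by the fraction $\alpha$. The next lemma shows that the curvature of $1/s$ cannot undo a first-order reduction of $\Delta^2/2$.

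**Lemma 3.3.** *Let $\pi\ge0$ with $e^\top\pi=1$, and let $d_s>-e$ with $\|d_s\|\le\Delta$. If $\pi^\top d_s\ge\Delta^2/2$, then $\sum_i\pi^{(i)}/(1+d_s^{(i)})\le1$.*

**Proof.** Let $[-l,r]$ be the smallest interval containing zero and the entries of $d_s$. Then $l<1$ and $lr\le(l^2+r^2)/2\le\Delta^2/2$. For $t\in[-l,r]$, the inequality $(t+l)(r-t)\ge0$ is equivalent to

$$\frac1{1+t}\le\frac{1+r-l-t}{1+r-l-lr}.$$

Averaging with the weights $\pi$ gives the result. □

**Proof of Theorem 3.1(a).** If $m=1$, or if $I=\{i:g^{(i)}(x_*)=0\}$ is empty, then LICQ holds and Theorem 2.3 applies. Suppose therefore that $m\ge2$ and $I\ne\emptyset$; we derive a contradiction. Note that $\Delta_*\le\sqrt2$.

Let $p$ be given by MFCQ, put $w=-A(x_*)^\top p$, and define

$$V_k=\sum_{i\in I}\frac{w^{(i)}}{s_k^{(i)}},\qquad \pi_k^{(i)}=\frac{w^{(i)}}{s_k^{(i)}V_k}\ \ (i\in I),\qquad \pi_k^{(i)}=0\ \ (i\notin I).$$

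Since $s_k\to-g(x_*)$, we have $V_k\to\infty$. The vector $u_k=(p,\,-S_k^{-1}A_k^\top p)/V_k$ lies in the null space of $J_k$ and equals $(0,\pi_k)+o(1)$. Also $d_x\to0$, so $b_k\to(-\nabla f(x_*)/\mu,\,e)$. Write $G=\|\nabla f(x_*)\|/\mu$.

We first bound $\alpha_k$ from below. If $\alpha_k<1$, then $\|d\|=\Delta_k$ and $\|h\|\ge\sqrt{1-\xi^2}\,\Delta_k$. Taking $u=h$ in (3.1) gives $\|h\|^2=\alpha_kh^\top b_k$. Hence

$$\sqrt{1-\xi^2}\,\Delta_k\le\alpha_k\Big(\frac{\|h_x\|}{\|h\|}\,G+\sqrt m+o(1)\Big). \tag{3.2}$$

It follows that $\alpha_k\ge\gamma\Delta_k$ for all large $k$, whether or not $\alpha_k<1$. Taking $u=u_k$ in (3.1) now yields

$$\pi_k^\top d_s=\alpha_k(1+o(1)). \tag{3.3}$$

We claim that $\pi_k^\top d_s\ge\Delta_k^2/2$ for all large $k$. Suppose that this fails on a subsequence, along which we may assume $\Delta_k\to\bar\Delta<\Delta_*$. By (3.3) and $\alpha_k\ge\gamma\Delta_k$, we have $\bar\Delta>0$. By (3.3) and $\bar\Delta^2/2<1$, eventually $\alpha_k<1$ on the subsequence.

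Since $h^\top d=\|h\|^2$, the projection of $h$ on $d$ is $(\|h\|^2/\Delta_k^2)\,d$. The remaining component of $h$ has norm $\|h\|\|v\|/\Delta_k\le\xi\|h\|$. Therefore

$$\frac{\|h_x\|}{\|h\|}\le\xi+\frac{\|d_x\|}{\Delta_k}=\xi+o(1).$$

Now (3.2) gives $\liminf\alpha_k/\Delta_k\ge\Delta_*/2>\bar\Delta/2$. Together with (3.3), this contradicts the choice of the subsequence and proves the claim.

The reset can only enlarge the slacks. Lemma 3.3 therefore gives $V_{k+1}\le V_k$ for all large $k$, contradicting $V_k\to\infty$. □

### 3.2 Failure just above the critical radius

We construct a run on which these estimates are nearly tight. Two slacks change places at each iteration while shrinking slowly. The horizontal step spends much of its length undoing the $x$-component of the vertical step.

Steps now lie in $\mathbf R^5$, and we write their coordinates with subscripts $1,\dots,5$. Define $l,r>0$ by $(1-l)(1+r)=1$ and $l^2+r^2=\Delta^2$. Then $\bar\alpha:=lr=r-l$ satisfies $\bar\alpha^2+2\bar\alpha=\Delta^2$. Put

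$$\bar d=(0,0,-l,r,0),\qquad \bar u=(0,0,1-l,1,0)/(2-l),$$

so that $\bar u^\top\bar d=\bar\alpha$. The objective will be $f=\mu Gx^{(2)}$ and the Hessians will vanish, so $b=(d_1,\,d_2-G,\,1,1,1)$.

**Lemma 3.4.** *For all sufficiently small $\Delta$ there are $G>0$, $\gamma>0$, and a neighborhood $\mathcal N$ of $(\bar d,\bar u)$ with the following properties. For $(d,u)\in\mathcal N$ we have $q(d)\ge\mu\gamma$ and $\alpha:=u^\top d/u^\top b\in(0,1)$, and the system*

$$v_1=0,\quad u^\top v=0,\quad d^\top v=\xi^2\Delta^2,\quad\|v\|^2=\xi^2\Delta^2,\quad\alpha\,b^\top(d-v)=(1-\xi^2)\Delta^2 \tag{3.4}$$

*has a solution with $v_2-d_2\ge\gamma$ and $v_5\le-\gamma$. Moreover $\Delta G\to2\sqrt{1-\xi^2}/\xi$ as $\Delta\to0$.*

**Proof.** Let $d^\perp$ be the component of $\bar d$ orthogonal to $\bar u$. Since $\bar\alpha\sim\Delta^2/2$, we have $\|d^\perp\|\sim\Delta$. Put

$$\bar v=\frac{\xi^2\Delta^2}{\|d^\perp\|^2}\,d^\perp+(0,\bar v_2,0,0,-\Delta^{3/2}),$$

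with $\bar v_2>0$ chosen so that $\|\bar v\|=\xi\Delta$. Then $\bar v_2\sim\xi\sqrt{1-\xi^2}\,\Delta$, and the first four equations hold at $(\bar d,\bar u,\bar v)$. The fifth has the form

$$G\bar v_2+O(\Delta)=(1-\xi^2)\Delta^2/\bar\alpha.$$

We use it to define $G$, which then has the stated asymptotics.

The gradients in $v$ of the first three equations span coordinates 1, 3 and 4. In coordinates 2 and 5, the other two gradients are nonzero multiples of $(\bar v_2,-\Delta^{3/2})$ and $(-G,1)$. These are independent for small $\Delta$, because $\bar v_2$ has order $\Delta$ and $G\Delta^{3/2}$ has order $\Delta^{1/2}$. The implicit function theorem therefore applies. Finally, $q(\bar d)=\mu(\Delta^2/2-\bar\alpha)=\mu\bar\alpha^2/2>0$. □

**Proof of Theorem 3.1(b).** Fix a small $\Delta\le\tau$. We choose, in this order, $\theta<1$ close to 1, $D$ large, $\varepsilon>0$ small, and a large starting index $k_0$. Put $w=(1,1,\varepsilon^2)$.

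*The iterates.* By the implicit function theorem there is $\kappa$, tending to $1+r$ as $\theta\to1$, such that

$$(\theta/\kappa-1)^2+(\theta\kappa-1)^2+(1-\theta)^2=\Delta^2.$$

For $k\ge k_0$ prescribe

$$x_k=\Big(-\frac{D\theta^k}{1-\theta},\ \frac1k\Big),\qquad (s_k^{(1)},s_k^{(2)})=\begin{cases}\theta^k(\kappa,1),&k\text{ even},\\ \theta^k(1,\kappa),&k\text{ odd}.\end{cases}$$

This determines four coordinates of the step $d_k$, with $d_x=(D\theta^k,\,-1/(k^2+k))$. Take the fifth to be $-((1-\theta)^2-\|d_x\|^2)^{1/2}$, so that $\|d_k\|=\Delta$. Since $\sum_k\|d_x\|^2<\infty$, the resulting ratio $s_k^{(3)}/\theta^k$ has a positive limit. We choose $s_{k_0}^{(3)}$ to make this limit $\varepsilon$.

Let $u_k$ be the multiple of $(1,0,S_k^{-1}w)$ whose last three entries sum to one. Then $(d_k,u_k)\in\mathcal N$, after exchanging coordinates 3 and 4 when $k$ is odd. Let $v_k$ be given by Lemma 3.4, and put $h_k=d_k-v_k$.

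*The Jacobians.* Put $J_k=(-w\ \ \psi_k'\ \ S_k)$, where the column $\psi_k'$ is defined by $J_kh_k=0$. This is possible because the second coordinate of $h_k$ is at most $-\gamma$, and it gives $\psi_k'=O(D\theta^k)$. The null space of $J_k$ is spanned by $u_k$ and $h_k$.

By (3.4), $v_k$ is orthogonal to both vectors, and (3.1) holds for both. Hence $h_k$ is the exact horizontal step associated with $v_k$. Moreover $v_k=-J_k^\top y_k$, where $y_k=-S_k^{-1}(v_k)_s$.

*The residuals.* Define

$$\lambda_k=\frac{\theta^k}{\varepsilon\|y_k\|},\qquad c_k=\lambda_ky_k-J_kv_k.$$

Then $J_k^\top(c_k+J_kv_k)=-\lambda_kv_k$ and $\|v_k\|=\xi\Delta$. So $v_k$ is the unique exact vertical step, and $\mathrm{vpred}>0$.

Because $v_5\le-\gamma$ and $s_k^{(3)}\sim\varepsilon\theta^k$, for large $k$ we have

$$\lambda_ky_k=\theta^k\big(O(1),\,O(1),\,\varepsilon^{-1}+O(1)\big),\qquad -J_kv_k=-J_kd_k=\theta^k(Dw+O(1)).$$

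The constants here do not depend on $D$ or $\varepsilon$. Thus $c_k>0$ if $D$ is large and $\varepsilon$ is small. With $D$ now fixed, and constants independent of $\varepsilon$,

$$\|c_k\|=\theta^k(\varepsilon^{-1}+O(1)),\qquad\mathrm{vpred}=\|c_k\|-\theta^k/\varepsilon=O(\theta^k). \tag{3.5}$$

*The problem.* Put $\psi_k=c_k-s_k+x_k^{(1)}w$. Let $\chi$ be a $C^\infty$ function supported in $[-1,1]$ and equal to one near zero. Define

$$\psi(t)=\sum_{k\ge k_0}\chi\big(4k^2(t-1/k)\big)\,\big(\psi_k+\psi_k'\,(t-1/k)\big),\qquad g(x)=\psi(x^{(2)})-x^{(1)}w.$$

The terms have disjoint supports, and the $j$th derivative of the $k$th term is $O(k^{2j}\theta^k)$. Hence $\psi$ is $C^\infty$ and vanishes to all orders at zero. By construction, $g_k+s_k=c_k$ and the Jacobian is $J_k$. All Hessians vanish at the iterates, and Assumptions 2.1 hold.

*Acceptance.* Step 3 and $q_k(d_k)\ge\mu\gamma$ give $\nu_k\mathrm{vpred}\ge\mu\gamma$ and $\mathrm{pred}\le\nu_k\mathrm{vpred}$. The objective of (1.2) increases by at most $-3\mu\ln(1-\Delta)$. By (3.5), $\|c_k\|-\|c_{k+1}\|\ge K\,\mathrm{vpred}$, where $K\to\infty$ as $\varepsilon\to0$. For small $\varepsilon$, therefore,

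$$\mathrm{ared}\ge K\nu_k\mathrm{vpred}+3\mu\ln(1-\Delta)\ge\nu_k\mathrm{vpred}\ge\mathrm{pred}.$$

Also $d_s\ge-\Delta e\ge-\tau e$, so the step is accepted. The reset is inactive because $c_{k+1}>0$.

The iterates converge to $x_*=0$, where $g=0$. The direction $p=(1,0)$ establishes MFCQ everywhere. At $x_*$ the constraint gradients are multiples of $(1,0)$, whereas $\nabla f=(0,\mu G)$, so $x_*$ is not a KKT point. Lastly, $\Delta/\Delta_*=\Delta(\xi G+\sqrt3)/(2\sqrt{1-\xi^2})\to1$. □

## 4 Failure on a Linear Program

The preceding example uses constraints fitted to one run. We now show that with long steps the failure needs no nonlinearity and survives perturbations of the starting point. Consider

$$\begin{array}{rll}\min&-x^{(2)}\\ \text{s.t.}&\delta\,(\varepsilon x^{(2)}-x^{(3)})\ge0,&\\ &x^{(3)}+\kappa x^{(1)}\ge0,\quad x^{(3)}-\kappa x^{(1)}\ge0&(M\text{ copies of each}),\\ &x^{(2)}+x^{(1)}\ge0,\quad x^{(2)}-x^{(1)}\ge0,\quad x^{(2)}-\beta x^{(3)}\ge0,\\ &x^{(2)}\le1,\end{array} \tag{4.1}$$

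with positive parameters and $\beta\varepsilon<2$. The feasible set is a polytope, and $(0,\frac12,\frac\varepsilon4)$ is strictly feasible. The origin is the unique *maximizer* of the objective.

Besides exact vertical steps, we treat the dogleg steps of [3]. Let $v^N$ be the least-norm solution of $Jv=-c$, and let $v^C$ minimize $\|c+Jv\|$ along $J^\top c$. The candidates are $\theta v^N$ and $(1-\theta)v^C+\theta v^N$. Each uses the largest $\theta\le1$ compatible with the trust region and with $v_s\ge-\frac\tau2e$. The candidate with the smaller residual is kept. Both will exist on our runs, and the proof applies to either.

**Theorem 4.1.** *Let $\xi,\eta,\rho\in(0,1)$ and $\tau\in[26/27,1)$, with $(1-\eta)\rho\ge(1-\rho)/20$. Consider Algorithm I with $B_k=0$, exact horizontal steps, and either*

*(a) exact vertical steps and a constant radius $\Delta$, or*

*(b) dogleg vertical steps, $\Delta_0\ge2\sqrt m/\xi$, and any choice of radii in Step 5.*

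*In case (a) for every sufficiently large $\Delta$, and in case (b) independently of the radii and of $R$, there is a program (4.1) with the following property. For every $\mu>0$ and $\nu_{-1}>0$ there is a nonempty open set of points $(x_0,s_0)$ from which every trial step is accepted and $x_k\to0$.*

The hypotheses admit, for example, $\xi=0.8$, $\tau=0.99$ or $0.995$, $\rho=0.3$ and $\eta\le0.8$. The proof studies a limiting map for the rescaled iterates and then shows that the algorithm follows it.

### 4.1 The limiting map

Number the first constraint 0. Let $H$ be the coefficient matrix of the $m-1$ homogeneous constraints, with the factor $\delta$ removed, and let $e_0$ be the coordinate vector of row 0. For $z\in\mathbf R^3$ with $\sigma=Hz+e_0>0$, put $\Sigma=\operatorname{diag}(\sigma)$ and

$$N(z)=\arg\min_N\|\Sigma^{-1}HN-e\|,\qquad e_H=\Sigma^{-1}HN(z),\qquad e_V=e-e_H.$$

Thus $N$ is the Newton step for $-\sum_i\ln\sigma^{(i)}$, and $H^\top\Sigma^{-1}e_V=0$. Define

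$$\theta=\frac{\xi\Delta}{\|e_V\|}\ \text{ in case (a)},\qquad\theta=\frac{\tau}{2\max_ie_V^{(i)}}\ \text{ in case (b)},$$

$$\Gamma=\frac{1+\theta}{1-\theta},\qquad T(z)=z+\Gamma N(z),\qquad\hat d=e_H-\theta e_V.$$

Note that, componentwise,

$$e+\hat d=(1-\theta)\,\sigma(T(z))/\sigma(z). \tag{4.2}$$

**Lemma 4.2.** *The parameters $\beta,\kappa,M,\varepsilon$ can be chosen, in case (a) for every sufficiently large $\Delta$, so that there is a nonempty compact set $U$ with $T(U)\subset\operatorname{int}U$ on which $\sigma>0$ and*

$$\tfrac14<\theta<\tfrac12,\qquad\hat d>-\tau e,\qquad0<-\sum_i\ln(1+\hat d^{(i)})<\tfrac{21}{20}\big(-e^\top\hat d+\tfrac12\|\hat d\|^2\big). \tag{4.3}$$

*In case (a), also $\|\hat d\|<\Delta$ on $U$.*

**Proof.** We find an attracting cycle of period two. In this proof subscripts denote the coordinates of $z$ and $N$.

*The limit $\varepsilon=0$, $M=\infty$.* Set $\varepsilon=0$ and substitute $z_3=1-\zeta/M$ and $N_3=-N_\zeta/M$. Divide the first and third equations of $H^\top\Sigma^{-1}e_V=0$ by $M$. The resulting linear system for $(N_1,N_2,N_\zeta)$ is smooth in $1/M$ up to $1/M=0$, where it is triangular and nonsingular. Put

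$$Y=\kappa^2z_1^2,\qquad\Phi=\frac2{1+Y},\qquad a_\pm=z_2\pm z_1,\qquad a_0=z_2-\beta,\qquad W=a_+^{-2}+a_-^{-2}+a_0^{-2}.$$

The solution at $1/M=0$ is

$$N_1=-z_1\frac{1-Y}{1+Y},\qquad N_2=\frac{a_+^{-1}+a_-^{-1}+a_0^{-1}+N_1(a_-^{-2}-a_+^{-2})}{W},\qquad N_\zeta=\zeta(1-\Phi\zeta). \tag{4.4}$$

In this limit, $e_V$ has the entry $\Phi\zeta$ in row 0 and the entries $(1\pm\kappa z_1)/(1+Y)$ in the repeated rows. Hence

$$\|e_V\|^2/M\to\Phi,\qquad\|e_H\|^2/M\to Y\Phi. \tag{4.5}$$

In case (a) we let $\theta_0=\xi\Delta/\sqrt{2M}$ be a parameter, so that $\theta=\theta_0\sqrt{1+Y}$ in the limit. In case (b) the largest entry of $e_V$ will belong to one of the rows $a_\pm$.

In both cases $(z_1,z_2)$ then evolves independently of $\zeta$, by a map that commutes with $z_1\mapsto-z_1$. Let $\tilde T$ be this planar map followed by the reflection. An attracting fixed point of $\tilde T$ with $z_1>0$ gives an attracting cycle of the planar map.

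*A fixed point for $\kappa=0$.* Define $\bar a_\pm$ by $\bar a_+-\bar a_-=2$ and $\bar a_-/\bar a_+=3(1-\tau)$. Then $0<\bar a_-\le\frac14$. Put

$$\ell=\bar a_-^{-2}-\bar a_+^{-2}-\bar a_-^{-1}-\bar a_+^{-1}\ \ge\ \tfrac{45}{64}\,\bar a_-^{-2},\qquad\beta=1+\bar a_--1/\ell .$$

At $(z_1,z_2)=(1,1+\bar a_-)$ and $\kappa=0$, (4.4) gives $N_1=-1$ and $N_2=0$. When $\Phi\zeta$ is close to 1, the largest entry of $e_V$ is $1+1/\bar a_+=3\tau/2$, and it is attained only in row $a_+$. Taking $\theta_0=\frac13$ in case (a), we obtain $\theta=\frac13$ and $\Gamma=2$ in both cases. So this point is fixed by $\tilde T$.

Differentiating (4.4) there gives $\partial_1N_2=-P'$ and $\partial_2N_2=P-1$, where

$$P=2(\bar a_-^{-3}-\bar a_+^{-3})/W,\qquad P'=2(\bar a_-^{-3}+\bar a_+^{-3})/W.$$

Since $W>\bar a_-^{-2}+\ell^2$ and $\bar a_-/\bar a_+\le\frac19$,

$$0<P<\frac{2}{\bar a_-+0.49/\bar a_-}<1,\qquad0<P'<2P.$$

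*Stability in case (a).* For small $\kappa>0$, choose $\theta_0$ near $\frac13$ so that $\Gamma(1-Y)/(1+Y)=2$ at $z_1=1$. Since $P\ne1$, the equation $N_2=0$ can be solved for $z_2$ near $1+\bar a_-$. This gives a fixed point of $\tilde T$, at which the Jacobian is triangular.

The first component of $\tilde T$ is $z_1\big(\Gamma\frac{1-Y}{1+Y}-1\big)$, and $d\ln\Gamma/dY\to\frac38$ as $\kappa\to0$. The two eigenvalues are therefore $1-\frac{13}2\kappa^2+o(\kappa^2)$ and $2P-1+o(1)$. Both lie in $(-1,1)$.

*Stability in case (b).* Here $\theta=\tau/(2+2j)$, where $j=-(N_1+N_2)/a_+$. At the fixed point with $\kappa=0$ we have $j=1/\bar a_+<\frac12$. With $\omega=3j/(2+2j)<\frac12$, the Jacobian of $\tilde T$ is

$$Q=\begin{pmatrix}1-\omega(1+P'-j)&-\omega(1-P-j)\\-2P'&2P-1\end{pmatrix}.$$

Direct calculation gives

$$\begin{aligned}\det(I-Q)&=2\omega\big[(1-j)(1-P)+jP'\big]>0,\\ \det(I+Q)&=4P-2\omega(1-j)(P+P')>0,\\ \det Q&=(2P-1)\big(1-\omega(1-j)\big)-\omega P'(1-2j)<1.\end{aligned}$$

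These inequalities place both eigenvalues in the open unit disk. The attracting fixed point therefore persists for small $\kappa>0$.

*The third coordinate.* In both cases $\Phi$ and $\Gamma$ are constant along the planar cycle, and $\Gamma=2(1+Y)/(1-Y)$ is slightly larger than 2. Along that cycle, $Z=\Phi\zeta$ obeys the logistic recursion

$$Z\mapsto Z\big(1+\Gamma(1-Z)\big).$$

For $2<\Gamma<\sqrt6$ this has a cycle of period two with multiplier $5-\Gamma^2\in(-1,1)$, whose points tend to 1 as $\Gamma\to2$. We obtain a cycle of the full map. The Jacobian of $T^2$ there is block triangular and has spectral radius less than one.

*Finite parameters.* Fix a small $\kappa>0$. The cycle and its stability persist for large $M$, and then for small $\varepsilon>0$. In case (a) we take for $M$ the integer nearest to $\xi^2\Delta^2/(2\theta_0^2)$.

On the cycle, $\theta$ is close to $\frac13$. By (4.2), the entries of $e+\hat d$ are close to $\frac23$, except in the rows $a_\pm$. There they are close to $\frac23\bar a_+/\bar a_-$ and $\frac23\bar a_-/\bar a_+=2(1-\tau)$. This gives the first two conditions in (4.3).

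For large $M$ the repeated rows dominate both sums in the last condition. That condition then follows from $\ln\frac32\big/\frac7{18}<1.043$. In case (a), (4.5) shows that $\|\hat d\|^2$ is close to $\xi^2\Delta^2(1+\kappa^2/\theta^2)$, which is less than $\Delta^2$ for small $\kappa$.

An attracting cycle has arbitrarily small compact neighborhoods that are mapped into their interiors. We take one of these for $U$. □

### 4.2 The algorithm follows the map

Describe a point $(x,s)$ with $c^{(0)}>0$ by the coordinates

$$t=c^{(0)}/\delta,\qquad z=x/t,\qquad r=(c^{(i)})_{i\ne0}/t .$$

**Lemma 4.3.** *For sufficiently small $\delta$ and every $\mu>0$ there is $\bar t>0$ with the following property. If $z\in U$, $r\ge0$, $\|r\|\le\delta$ and $0<t\le\bar t$, then the trial step is accepted. The new iterate satisfies the same conditions, with $t_+\le\frac34t$.*

**Proof.** Terms $o(1)$ tend to zero uniformly on $U$ as $\delta$, $t$ and $t/\mu$ tend to zero. Constants do not depend on these three quantities.

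Let $E=\operatorname{diag}(\delta,1,\dots,1)$ and $\hat c=(1,r)$. The last slack is $s_\infty=1+O(t)$. Write the other slacks as $tE\sigma$, so that now $\sigma=Hz+e_0+O(\delta)$. Collect $v_x$ and the last entry of $v_s$ in a vector $tp\in\mathbf R^4$, and call the other entries of $v_s$ $u$. Padding $\sigma$ and $u$ with a final zero, we have

$$c+Jv=tE(\hat c+Kp+\Sigma u),\qquad\|v\|^2=t^2\|p\|^2+\|u\|^2,\qquad K=\begin{pmatrix}-H&0\\(0,1,0)&s_\infty\end{pmatrix}.$$

For $\Lambda>0$, the minimizer of $\|c+Jv\|^2+t^2\delta^2\Lambda\|v\|^2$ is given by

$$u=-\Sigma y,\qquad t^2p+K^\top y=0,\qquad\hat c+Kp+\Sigma u=\Lambda\operatorname{diag}(1,\delta^2,\dots,\delta^2)\,y. \tag{4.6}$$

For $\Lambda=0$ the same system gives $v^N$. It remains nonsingular at $t=\delta=0$. Indeed, the homogeneous system then implies $\Sigma y=0$, next $y=0$ by the last column of $K$, and finally $p=0$ because $K$ has full column rank.

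At $t=\delta=0$ and $r=0$, substitution shows that the solution has

$$u=-\vartheta e_V,\qquad(p_1,p_2,p_3)=\vartheta(N-z),\qquad\vartheta=\frac1{1+\Lambda\|e_V\|^2}. \tag{4.7}$$

Here one uses $y=\vartheta\Sigma^{-1}e_V$ on the homogeneous rows and $e_0^\top\Sigma^{-1}e_V=e^\top e_V=\|e_V\|^2$.

*Exact vertical steps.* By (4.7), the equation $\|v\|=\xi\Delta$ has a simple positive root $\Lambda$ in the limit, with $\vartheta=\theta$. The implicit function theorem continues this root, and the corresponding $v$ is the exact step. Thus

$$u=-\theta e_V+o(1),\qquad v_x/t=\theta(N-z)+o(1),\qquad t_+/t=1-\theta+o(1). \tag{4.8}$$

By (4.6), the new residuals in the rows other than 0 are $O(t\delta^2)$. The reset replaces them by their positive parts and changes neither $x_+$ nor $t_+$. Hence $r_+\ge0$ and $\|r_+\|\le\delta$ for small $\delta$.

*Dogleg vertical steps.* Put $\tilde c=(\delta^2,r)\ge0$. Then

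$$J^\top c=t\,\big(K^\top\tilde c,\ t\Sigma\tilde c\big),$$

up to the ordering of coordinates. Strict feasibility provides a positive vector in the range of $K$, so $\|K^\top\tilde c\|\ge\gamma_1\|\tilde c\|$. The matrix $K$ keeps full column rank when row 0 is deleted, so $\|JJ^\top c\|\ge\gamma_2\|J^\top c\|$ for small $t$. Consequently

$$v^C=-\frac{\|J^\top c\|^2}{\|JJ^\top c\|^2}\,J^\top c=O(t\delta).$$

Together with (4.7) for $\Lambda=0$, this proves (4.8) for both candidates. The trust region is inactive because $\|e_V\|\le\sqrt m$.

The candidate $\theta v^N$ leaves $r$ unchanged. The other has residual proportional to $c^C=c+Jv^C$. Row 0 of $c^C$ equals $t\delta(1+O(\delta))$, and for some $\gamma_3\in(0,1)$,

$$\|c\|^2-\|c^C\|^2\ge\|J^\top c\|^2/\|J\|^2\ge\gamma_3t^2\|r\|^2.$$

It follows that, after the reset, $\|r_+\|^2\le(1-\gamma_3)\delta^2+O(\delta^3)\le\delta^2$. Both candidates lie in the range of $J^\top$ and have $\mathrm{vpred}\ge\|c\|/4$. They are therefore admissible in Step 1.

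*The horizontal step.* Use $h_x/t$ as the unknown and ignore the trust region for the moment. The subproblem is a strictly convex quadratic. In the limit $u$ is orthogonal to the range of $\Sigma^{-1}H$, so its solution satisfies

$$h_x/t=N+o(1),\qquad d_s=(\hat d,0)+o(1).$$

This step is interior to the trust region, by Lemma 4.2 in case (a) and by $\|\hat d\|\le\sqrt m$ in case (b). It is therefore exact. Combining it with (4.8), we get

$$z_+=\frac{z+\theta(N-z)+N}{1-\theta}+o(1)=T(z)+o(1)\in U,\qquad t_+\le\tfrac34t.$$

*Acceptance.* The constraints are linear, so the norm term of $\phi$ is predicted exactly. By (4.3), we have $d_s\ge-\tau e$, $q(d)>0$, and $\mathrm{ared}\ge\mathrm{pred}-q(d)/20$. Step 3 gives $\mathrm{pred}\ge\rho\,q(d)/(1-\rho)$. The hypothesis on $\eta$ and $\rho$ now yields $\mathrm{ared}\ge\eta\,\mathrm{pred}$. □

**Proof of Theorem 4.1.** The conditions $z\in\operatorname{int}U$, $r>0$, $\|r\|<\delta$ and $0<t<\bar t$ define a nonempty open set of points $(x_0,s_0)$. For small $\delta$ and $\bar t$, these points have $s_0>0$. From any of them, Lemma 4.3 applies inductively. Hence $t_k\to0$ and $x_k=t_kz_k\to0$. □

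## 5 A Safeguarded Algorithm

Keeping all radii below (1.3) would be unattractive, since $\Delta_*$ generally tends to zero with $\mu$. Fortunately, only the iterations that increase the penalty parameter need attention. Let $\omega:(0,\infty)\to(0,\infty)$ be nonincreasing, with $\omega(\nu)\to0$ as $\nu\to\infty$. The decay may be arbitrarily slow.

**Algorithm I′.** Apply Algorithm I, but in Step 4 also reject the trial step if

$$\nu_k>\nu_{k-1}\quad\text{and}\quad\|v\|>\omega(\nu_{k-1}). \tag{5.1}$$

**Theorem 5.1.** *Under Assumptions 2.1, Theorem 2.3 holds for Algorithm I′ with MFCQ in place of LICQ in (ii) and (iii). In outcome (iii), test (5.1) rejects only finitely many trial steps.*

The steps need not be exact and the iterates need not converge. We first check that the new test preserves the existing theory.

**Lemma 5.2.** *Algorithm I′ is well defined at nonstationary points of (1.2), and Theorem 2.3 holds for it as stated.*

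**Proof.** Accepted steps satisfy all the conditions of Algorithm I. Beyond these conditions, the analysis in [2] uses Step 4 only to conclude that all trial steps with sufficiently small radius are accepted. This occurs in three places.

The first is at a fixed iterate [2, Proposition 3.2]. The second is on a tail where $\nu_k$ is constant [2, Theorem 4.10]. In both, (5.1) cannot hold once $\Delta_k\le\omega(\nu_{k-1})$, and this bound is a fixed positive number.

The third is on a ball where $\|J^\top c\|$ is bounded away from zero [2, Lemma 4.5]. There (2.1) gives $q_k(d)\le(1-\rho)\hat\nu\,\mathrm{vpred}$ for a constant $\hat\nu$ that depends on the ball. If $\nu_{k-1}\ge\hat\nu$, Step 3 does not increase the penalty parameter. Otherwise $\omega(\nu_{k-1})\ge\omega(\hat\nu)$. So (5.1) cannot hold on the ball when $\Delta_k\le\omega(\hat\nu)$.

The three arguments therefore go through with smaller positive thresholds. □

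The improvement comes from comparing two growth rates. Under MFCQ, a large penalty parameter forces a small slack, and hence a large merit value. Short vertical steps cannot raise the merit value that quickly.

**Lemma 5.3.** *Consider an asymptotically feasible run of Algorithm I′ under Assumptions 2.1. If all limit points of $\{(g_k,A_k)\}$ satisfy MFCQ, then $\nu_k$ is eventually constant.*

**Proof.** We first claim that $\|J_k^\top c_k\|\ge\gamma_3\|c_k\|$ for large $k$. Otherwise a subsequence of $c_k/\|c_k\|$ converges to a unit vector $y\ge0$ with $\bar Ay=0$ and $\bar Sy=0$. Here $\bar s=-\bar g$, since $c_k\to0$. So $y$ is supported on the active constraints, which contradicts MFCQ. By (2.1), it follows that

$$\mathrm{vpred}\ge\gamma_4\min\{\Delta_k,\|c_k\|\}.$$

Suppose that the penalty parameter is increased infinitely often, and let $k=k_j$ be the $j$th increase. Then $\nu_k\ge1.5^j\nu_{-1}$, and $\|v_{k_j}\|\to0$ by (5.1). For large $j$, Step 3 and (2.1) give

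$$\nu_k\le\frac{1.5\,q_k(d_k)}{(1-\rho)\,\mathrm{vpred}}\le\frac{\gamma_5\|v_k\|}{\min\{\Delta_k,\|c_k\|\}}.$$

Since $\|v_k\|\le\Delta_k$ and $\nu_k\to\infty$, the minimum must eventually be $\|c_k\|$. Thus

$$\nu_k\|c_k\|\le\gamma_5\|v_k\|. \tag{5.2}$$

The vertical step lies in the range of $J_k^\top$, and $\|J_kv_k\|\le2\|c_k\|$. The smallest singular value of $J_k$ is at least $\min_is_k^{(i)}$. Hence

$$\|v_k\|\le\frac{2\|c_k\|}{\min_is_k^{(i)}}. \tag{5.3}$$

At an increase $c_k\ne0$, so (5.2) and (5.3) imply $\min_is_k^{(i)}\le2\gamma_5/\nu_k$.

Write $\phi_k=\phi(x_k,s_k;\nu_k)$. The slacks are bounded above and $f_k$ is bounded below. Therefore

$$\phi_{k_j}\ge\mu\ln\nu_{k_j}-\gamma_6\ge j\mu\ln1.5-\gamma_7.$$

On the other hand, $\phi_k\le\phi_{k-1}+(\nu_k-\nu_{k-1})\|c_k\|$ for every $k\ge1$. By (5.2),

$$\phi_{k_j}\le\gamma_8+\gamma_5\sum_{i\le j}\|v_{k_i}\|=o(j).$$

The two bounds are incompatible. □

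**Proof of Theorem 5.1.** By Lemma 5.2, only asymptotically feasible runs need discussion. If a limit point fails MFCQ, it also fails LICQ, so $\nu_k\to\infty$. Otherwise Lemma 5.3 excludes outcome (ii) of Theorem 2.3 and leaves (iii).

In outcome (iii), the bound (5.3), which holds for all trial steps, tends to zero. Since $\omega(\nu_{k-1})$ is eventually constant, (5.1) eventually never holds. □

The condition $\omega(\nu)\to0$ cannot be dropped. If $\omega$ has a positive lower bound, a run from Theorem 3.1(b) with small enough $\Delta$ never triggers the test.

**Corollary 5.4.** *Suppose that the constraints are convex and have a strictly feasible point $\hat x\in X$. Every bounded run of Algorithm I′ that satisfies Assumptions 2.1 has outcome (iii).*

**Proof.** Convexity gives $g(\hat x)\ge g_k+A_k^\top(\hat x-x_k)$. Multiplying by $g_k^+$ yields $\|g_k^+\|^2\le\|A_kg_k^+\|\,\|\hat x-x_k\|$, which excludes (i). Passing to the limit in the first inequality establishes MFCQ at every limit point, which excludes (ii). □

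## 6 Final Remarks

The degenerate outcome in the theorem of Byrd, Gilbert and Nocedal really occurs on well-posed problems. The Euclidean trust region protects the iterates through the reciprocal slacks, but in the worst case only for radii up to about $2\sqrt{1-\xi^2}\,\mu/(\xi\|\nabla f\|)$. For $\xi=0.8$ this is $1.5\,\mu/\|\nabla f\|$. Test (5.1) removes the difficulty without additional derivatives or new types of subproblem. On successful runs it eventually has no effect.

Our results have some limits. Sharpness in Theorem 3.1 concerns the regime $\mu/\|\nabla f\|\to0$, and we do not claim that the term $\mu\sqrt m$ in (1.3) is optimal. The example that proves sharpness is nonconvex and not analytic. The linear program of §4 has many repeated constraints, and its open set of starting points may be small. Both examples use the primal Hessian $\mu S^{-2}$, so they do not establish the failure of any primal-dual code. It remains open whether exact steps can fail on linear programs at arbitrarily small radii, and what replaces (1.3) for primal-dual steps.
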